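# About the running maximum of suprema of empirical processes: inequalities of Spitzer and Lévy type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two comparison inequalities for the running maximum, over the sample size, of the supremum of an empirical process indexed by a countable class with integrable envelope. For exchangeable observations and a class containing the zero function, Spitzer's identity persists as an inequality in the increasing convex order: the running maximum is dominated by the sum of the suprema over the cycles of a uniform random permutation. If moreover the observations are i.i.d. and the class is bounded by 1, centered and Glivenko–Cantelli, the mean and the large deviation quantiles of this sum are exactly the two quantities in Marchina's concentration inequality. For independent observations and centered functions, Lévy's inequality holds without symmetry, with the optimal constant 2, once quantiles are replaced by the Conditional Value-at-Risk. We also extend the prophet inequalities of Klass and of Choi and Klass from the real line to separable Banach spaces.

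**Keywords:** empirical process, maximal inequality, Spitzer's identity, Conditional Value-at-Risk, comparison inequality.

## 1 Introduction

Consider random variables $X_1,\dots,X_n$ with values in a measurable space $\mathcal X$, and a nonempty countable class $\mathscr F$ of measurable real functions on $\mathcal X$. We assume throughout that $\sup_{f\in\mathscr F}|f(X_k)|$ is integrable for each $k$. For $I\subset\{1,\dots,n\}$, put

$$Z(I):=\sup_{f\in\mathscr F}\sum_{i\in I}f(X_i),\qquad Z_k:=Z(\{1,\dots,k\}),\qquad M_n:=\max_{0\le k\le n}Z_k, \tag{1.1}$$

with $Z_0=0$. Suppose for a moment that the observations are i.i.d. with law $P$, and that the functions are centered and bounded by 1. The concentration of $Z_n$ has been much studied since Talagrand [16]; see Bousquet [4] and Klein and Rio [10]. Marchina [12] bounds its Conditional Value-at-Risk (CVaR) in the large deviations bandwidth by means of two less usual quantities:

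$$\bar E_n:=\frac1n\sum_{k=1}^nE_k,\ \text{ where } E_k:=\frac{\mathbb E[Z_k]}k,\qquad \ell_{\mathscr F}(t):=\sup_{f\in\mathscr F}\ell_f(t),\ \text{ where }\ell_f(t):=\log P(e^{tf}). \tag{1.2}$$

Neither is quite a characteristic of $Z_n$. Its mean is $nE_n$, and the rate function identified in [12, Section 4.1] is $\inf_f\ell_f^*$ rather than $\ell_{\mathscr F}^*$. We ask which random variable these two quantities do describe, and what that variable controls.

The class $\{0,f\}$ gives a clue. In that case $n\bar E_n=\mathbb E[M_n]$, by the formula of Kac [8]. Spitzer [14] explained this formula by showing that $M_n$ then has the same law as

$$\Sigma_n:=\sum_{C\text{ cycle of }\pi}Z(C), \tag{1.3}$$

where $\pi$ is a uniform permutation of $\{1,\dots,n\}$, independent of the sample (see also Abramson and Pitman [1]). Definition (1.3) makes sense for any class. For a bounded centered Glivenko–Cantelli class containing the zero function, we show that $\Sigma_n$ has mean $n\bar E_n$ and that its large deviations are governed by $\ell_{\mathscr F}^*$.

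The identity in law fails for general classes. Our first main result is that, for any exchangeable sample and any class containing the zero function, $\Sigma_n$ still dominates $M_n$ in the increasing convex order. The multidimensional forms of Spitzer's theorem that we know of are identities for additive functionals of the convex hull of the walk, such as the perimeter (Spitzer and Widom [15], Baxter [2]) or more general valuations (Bolotin and Zaporozhets [3]). The variable $M_n$ is not a functional of this kind.

Our second main result compares $M_n$ with $Z_n$ itself. For independent symmetric summands, Lévy's inequality does this at the price of a factor 2 (see [11, Chapter 2]). Without symmetry, the sharp results known to us concern real sums $S_k$ of independent centered variables. Klass [9] proves that $\mathbb E\max_{k\le n}(S_k)_+\le(2-1/n)\,\mathbb E(S_n)_+$ in the i.i.d. case. Choi and Klass [6] obtain the factor 2 for nonnegative nondecreasing convex functions, without equidistribution. For norms of random vectors, symmetrization and Doob's inequality give the constant $\min\{2^{p+1},(p/(p-1))^p\}$ for moments of order $p$. We prove that 2 suffices for every nonnegative continuous convex function on a separable Banach space, and that Klass's constant holds for the norm in the i.i.d. case.

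The proofs adapt the two tools of [12]. The first result uses the invariance of the maximizer under permutations of the sample, and the second uses maximizers that ignore one observation.

Section 2 collects definitions and known facts, and Section 3 contains the two comparison inequalities. Section 4 is devoted to $\Sigma_n$ and to the infinite horizon. All proofs are in Section 5.

## 2 Notation and preliminary results

**Definition 2.1.** *For an integrable real random variable $Y$, let $Q_Y(u):=\inf\{y:\mathbb P(Y>y)\le u\}$. The CVaR of $Y$ is $\tilde Q_Y(u):=u^{-1}\int_0^uQ_Y(s)\,ds$, for $u\in\,]0,1]$.*

The following properties can be found in Pinelis [13].

**Proposition 2.2.** *For any $u\in\,]0,1]$,*

*(i) $\tilde Q_Y(u)=\inf_{a\in\mathbb R}\{a+u^{-1}\mathbb E(Y-a)_+\}$;*

*(ii) $Q_Y(u)\le\tilde Q_Y(u)\le t^{-1}\big(\log\mathbb E[e^{tY}]+\log(1/u)\big)$ for any $t>0$.*

For a convex nondecreasing function $\phi$ on $[0,\infty[$ with $\phi(0)=0$, the inverse of the Legendre transform is $\phi^{*-1}(x)=\inf_{t>0}t^{-1}(\phi(t)+x)$. With this notation, Theorem 3.1 of [12] reads as follows.

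**Proposition 2.3.** *Let the $X_i$ be i.i.d. with law $P$, and assume that $|f|\le1$ and $P(f)=0$ for all $f\in\mathscr F$. Set $v_n:=(\bar E_n/2)(1-\bar E_n/2)$ and $\ell_v(t):=\log(ve^t+e^{-vt})-\log(1+v)$. Then, for any $x\ge0$,*

$$\tilde Q_{Z_n-\mathbb E[Z_n]}(e^{-nx})\le n\big(\ell_{\mathscr F}^{*-1}(x)+2\,\ell_{v_n}^{*-1}(x)\big).$$

We shall use some classical facts on a uniform permutation of $n$ points. The cycle through a given point has a length uniform on $\{1,\dots,n\}$, and given this cycle the remaining points are permuted uniformly. The expected number of cycles of length $k\le n$ is $1/k$. For nonnegative numbers $b_k$, one has the identity of formal power series

$$\sum_{n\ge0}z^n\,\mathbb E\prod_{C}b_{|C|}=\exp\Big(\sum_{k\ge1}\frac{b_kz^k}{k}\Big). \tag{2.1}$$

The next result is Spitzer's combinatorial theorem [14], in probabilistic form.

**Proposition 2.4.** *If $X_1,\dots,X_n$ are exchangeable and $\mathscr F=\{0,f\}$, then $M_n$ and $\Sigma_n$ have the same law. In particular, $\mathbb E[M_n-M_{n-1}]=\mathbb E[Z_n]/n$.*

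## 3 Main results

We begin with the inequality of Spitzer type. It requires no centering.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be exchangeable, and assume that $\mathscr F$ contains the zero function. Then, for any nondecreasing convex function $\varphi:[0,\infty[\,\to\mathbb R$,*

$$\mathbb E[\varphi(M_n)]\le\mathbb E[\varphi(\Sigma_n)]. \tag{a}$$

*Consequently,*

$$\tilde Q_{M_n}(u)\le\tilde Q_{\Sigma_n}(u)\quad\text{for any }u\in\,]0,1], \tag{b}$$

$$\mathbb E[M_n]\le\mathbb E[\Sigma_n]=n\bar E_n. \tag{c}$$

**Remark 3.2** (Sharpness). By Proposition 2.4, all these inequalities are equalities when $\mathscr F=\{0,f\}$. Two natural strengthenings are false. Take two independent Rademacher variables and $\mathscr F=\{0,\mathrm{id},-\mathrm{id}\}$. Then $M_2\ge1$ while $\mathbb P(\Sigma_2=0)=1/4$, so the CVaR in (b) cannot be replaced by the quantile. Moreover $\mathbb E[M_2]=3/2$, while $\sup_f\sum_C(\sum_{i\in C}f(X_i))_+$ has mean $5/4$. So the supremum has to be taken separately on each cycle.

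**Remark 3.3.** Let $S_k$ be the partial sums of exchangeable integrable vectors in a separable Banach space. Taking for $\mathscr F$ a countable norming set of linear forms, together with 0, we obtain

$$\mathbb E\max_{k\le n}\|S_k\|\le\sum_{k=1}^n\frac{\mathbb E\|S_k\|}{k}.$$

For i.i.d. observations and $t\ge0$, (a) and (2.1) give, coefficient by coefficient,

$$\sum_{n\ge0}z^n\,\mathbb E[e^{tM_n}]\le\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\,\mathbb E[e^{tZ_k}]\Big).$$

We turn to the inequality of Lévy type. It requires neither symmetry nor equidistribution.

**Theorem 3.4.** *Let $X_1,\dots,X_n$ be independent, and assume that $\mathbb E[f(X_k)]=0$ for all $f\in\mathscr F$ and all $k$. Then, for any nondecreasing convex function $\varphi:\mathbb R\to[0,\infty[$,*

$$\mathbb E[\varphi(M_n)]\le2\,\mathbb E[\varphi(Z_n)]. \tag{a}$$

*Consequently,*

$$\tilde Q_{M_n}(u)\le\tilde Q_{Z_n}(u/2)\quad\text{for any }u\in\,]0,1]. \tag{b}$$

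*If moreover the $X_k$ are identically distributed and $\mathscr F$ contains the zero function, then*

$$\mathbb E[M_n]\le(2-1/n)\,\mathbb E[Z_n]. \tag{c}$$

The same argument applies to general convex functions.

**Theorem 3.5.** *Let $S_0=0,S_1,\dots,S_n$ be the partial sums of independent, integrable, centered random vectors in a separable Banach space $B$. Then, for any continuous convex function $\Phi:B\to[0,\infty[$,*

$$\mathbb E\max_{0\le k\le n}\Phi(S_k)\le2\,\mathbb E[\Phi(S_n)]. \tag{a}$$

*If the summands are identically distributed, then*

$$\mathbb E\max_{0\le k\le n}\|S_k\|\le(2-1/n)\,\mathbb E\|S_n\|. \tag{b}$$

**Remark 3.6** (Sharpness). Take i.i.d. observations and $\mathscr F=\{f\}$, with $P(f)=0$ and $P(f^2)=1$. Then $Z_n/\sqrt n$ and $M_n/\sqrt n$ are bounded in $L^2$, and they converge in law to $N$ and $|N|$ respectively, where $N$ is standard Gaussian. Since $\tilde Q_{|N|}(u)=\tilde Q_N(u/2)$, Theorem 3.4 (b) is asymptotically an equality at every level $u$. The positive part function shows likewise that the constant 2 is optimal in Theorems 3.4 (a) and 3.5 (a). We do not claim that it is optimal for the particular function $\Phi=\|\cdot\|$.

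No constant works for tail probabilities. Let $f(X_1)$ equal 1 with probability $\varepsilon<1/2$ and $-\varepsilon/(1-\varepsilon)$ otherwise, and let $y=1-\varepsilon/2$. Then $\mathbb P(M_2>y)\ge\varepsilon$, whereas $\mathbb P(Z_2>y)=\varepsilon^2$.

**Remark 3.7.** Theorem 3.4 (b) transfers any bound on the CVaR of $Z_n$ to $M_n$. Under the assumptions of Proposition 2.3, for $x\ge n^{-1}\log2$,

$$\tilde Q_{M_n-\mathbb E[Z_n]}(2e^{-nx})\le n\big(\ell_{\mathscr F}^{*-1}(x)+2\,\ell_{v_n}^{*-1}(x)\big).$$

With $u=1$, Theorem 3.4 (b) reads $\mathbb E[M_n]\le\mathbb E[Z_n]+\mathbb E|Z_n-m|$, where $m$ is a median of $Z_n$.

Since Theorem 3.5 holds in every dimension, it can be iterated.

**Corollary 3.8.** *Let $B$ and $\Phi$ be as in Theorem 3.5, and let $\mathbf n\in\mathbb N^d$. Let $(\xi_{\mathbf i})_{\mathbf 1\le\mathbf i\le\mathbf n}$ be independent, integrable, centered vectors in $B$, and let $S_{\mathbf k}:=\sum_{\mathbf i\le\mathbf k}\xi_{\mathbf i}$, for the coordinatewise order. Then*

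$$\mathbb E\max_{\mathbf 1\le\mathbf k\le\mathbf n}\Phi(S_{\mathbf k})\le2^d\,\mathbb E[\Phi(S_{\mathbf n})].$$

For $\Phi=\|\cdot\|^p$, this improves the constant $(p/(p-1))^{pd}$ given by Cairoli's inequality [5], and it includes $p=1$.

## 4 About the random variable $\Sigma_n$

In this section $(X_i)_{i\ge1}$ is an infinite i.i.d. sequence with law $P$, and $\mathscr F$ contains the zero function.

### 4.1 The large deviations bandwidth

By Theorem 3.1 (c), $n\bar E_n$ is the mean of $\Sigma_n$. The next result identifies the other quantity in (1.2).

**Proposition 4.1.** *Assume that $|f|\le1$ and $P(f)=0$ for all $f\in\mathscr F$, and that $E_n$ tends to 0, as it does for a Glivenko–Cantelli class. Then, for any $x>0$,*

$$\lim_{n\to\infty}n^{-1}Q_{\Sigma_n}(e^{-nx})=\lim_{n\to\infty}n^{-1}\tilde Q_{\Sigma_n}(e^{-nx})=\ell_{\mathscr F}^{*-1}(x).$$

No exchange of infimum and supremum has to be assumed here, in contrast with [12, Proposition 4.2]. Different cycles may use different functions, and this convexifies the rate.

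### 4.2 The infinite horizon

Let $M_\infty:=\sup_{k\ge0}Z_k$, and let $\nu$ be the restriction to $]0,\infty[$ of the measure $\sum_{k\ge1}k^{-1}\mathbb P(Z_k\in\cdot\,)$.

**Corollary 4.2.** *Assume that $\sum_kE_k<\infty$, and let $\Sigma_\infty$ be the sum of the points of a Poisson process with intensity $\nu$. Then, for any nondecreasing convex function $\varphi:[0,\infty[\,\to\mathbb R$,*

$$\mathbb E[\varphi(M_\infty)]\le\mathbb E[\varphi(\Sigma_\infty)]. \tag{a}$$

*Consequently, for any $t\ge0$,*

$$\mathbb E[M_\infty]\le\sum_{k\ge1}E_k\qquad\text{and}\qquad\log\mathbb E[e^{tM_\infty}]\le\sum_{k\ge1}\frac{\mathbb E[e^{tZ_k}]-1}{k}. \tag{b}$$

Thus bounds at fixed sample sizes yield bounds uniform in the sample size, with no loss when $\mathscr F=\{0,f\}$.

**Example 4.3** (Linear boundaries). Let $\mathscr F$ be as in Proposition 4.1 and let $c>0$. Applied to the class $\{0\}\cup\{f-c:f\in\mathscr F\}$, Corollary 4.2 gives

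$$\log\mathbb E\exp\Big(t\sup_{k\ge0}(Z_k-ck)\Big)\le\sum_{k\ge1}\frac{\mathbb E[e^{t(Z_k-ck)_+}]-1}{k}. \tag{4.1}$$

The right-hand side is finite when $\ell_{\mathscr F}(t)<ct$, and the left-hand side is infinite when $\ell_{\mathscr F}(t)>ct$. So (4.1) reaches the exact threshold of exponential integrability.

## 5 Proofs

### 5.1 Proofs of Section 3

**Proof of Theorem 3.1.** Part (b) follows from (a) and Proposition 2.2 (i). Part (c) follows from (a) and the expected numbers of cycles. Let us prove (a).

By monotone convergence, we may assume that $\mathscr F=\{f_1,\dots,f_m\}$ is finite. The sample has the same law as its rearrangement by an independent uniform permutation. Conditioning on the original sample, we may therefore also assume that $(X_1,\dots,X_n)$ is exchangeable and takes finitely many values. All conditionings below are then elementary.

Write $Z_{l,k}:=Z(\{l+1,\dots,k\})$, which is nonnegative. Let $\Sigma_l$ be built from $X_1,\dots,X_l$ and an independent uniform permutation of $l$ points, with $\Sigma_0=0$. Isolating the cycle through $k$ and using exchangeability, we get

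$$\mathbb E[\varphi(\Sigma_k)]=\frac1k\sum_{l=0}^{k-1}\mathbb E[\varphi(\Sigma_l+Z_{l,k})]\quad\text{for }1\le k\le n. \tag{5.1}$$

The main step is that $M_k$ satisfies this recursion as an inequality.

**Lemma 5.1.** *For any $a\ge0$ and $1\le k\le n$,*

$$\Delta_k:=\sum_{l=0}^{k-1}\mathbb E(M_l+Z_{l,k}-a)_+-k\,\mathbb E(M_k-a)_+\ \ge\ 0.$$

*Proof of Lemma 5.1.* Set $\Delta_0:=0$. We show that $\Delta_k\ge\Delta_{k-1}$.

*Step 1: a formula for the increment.* Put $u_l:=\mathbb E(M_l-a)_+$ and $G(y,z):=(y+z-a)_+-(y-a)_+$. By exchangeability, $(M_{l-1},Z_{l-1,k-1})$ and $(M_{l-1},Z_{l,k})$ have the same law. Hence

$$\Delta_k=\sum_{l=0}^{k-1}\mathbb E\,G(M_l,Z_{l,k})+\sum_{l=0}^{k-1}u_l-ku_k,$$

$$\Delta_{k-1}=\sum_{l=1}^{k-1}\mathbb E\,G(M_{l-1},Z_{l,k})+\sum_{l=0}^{k-2}u_l-(k-1)u_{k-1}.$$

For $z\ge0$ and $y\le y'$, the difference $G(y',z)-G(y,z)$ is the Lebesgue measure of $\{x\in[y,y'[\ :a-z<x\le a\}$. For $x\ge0$, let $T_x$ be the first $l$ such that $Z_l>x$ (infinite if there is none). Thus $T_x=l$ if and only if $M_{l-1}\le x<M_l$. It follows that

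$$\sum_{l=1}^{k-1}\big(G(M_l,Z_{l,k})-G(M_{l-1},Z_{l,k})\big)=\mathrm{Leb}(A),\qquad A:=\{x\in[0,a]:T_x\le k-1,\ x+Z_{T_x,k}>a\}.$$

Moreover $G(0,Z_k)=(Z_k-a)_+$ and $u_k-u_{k-1}=\mathbb E(Z_k-a\vee M_{k-1})_+$. Therefore $\Delta_k-\Delta_{k-1}=\mathbb E[H]$, where

$$H:=(Z_k-a)_++\mathrm{Leb}(A)-k\,(Z_k-a\vee M_{k-1})_+. \tag{5.2}$$

*Step 2: the case of one function.* Let $H^{(j)}$ be the variable (5.2) for the class $\{0,f_j\}$. Given $X_{l+1},\dots,X_k$, the variables $X_1,\dots,X_l$ are exchangeable. So, for this class, Proposition 2.4 allows us to replace $M_l$ by $\Sigma_l$ and $M_k$ by $\Sigma_k$ in the definition of $\Delta_k$. By (5.1), all the $\Delta_k$ then vanish. Thus

$$\mathbb E[H^{(j)}]=0\quad\text{under any finitely supported exchangeable law of }(X_1,\dots,X_k). \tag{5.3}$$

*Step 3: a pathwise comparison.* Let $\tau$ be the smallest $j$ such that $\sum_{i\le k}f_j(X_i)=Z_k$. We claim that

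$$H\ge H^{(j)}\quad\text{on the event }\{\tau=j\}. \tag{5.4}$$

Write $s_l:=\sum_{i\le l}f_j(X_i)$, and denote with a prime the quantities attached to the class $\{0,f_j\}$. On $\{\tau=j\}$ we have $Z'_k=Z_k$, and always $M'_{k-1}\le M_{k-1}$. This settles the first and third terms of (5.2).

It remains to check that $A'\subset A$. Let $x\in A'$ and $l':=T'_x\le k-1$. Since $x\le a<x+(s_k-s_{l'})_+$, we have $x+s_k-s_{l'}>a$. Since $Z_{l'}\ge s_{l'}>x$, the time $l:=T_x$ is at most $l'$. As $l'$ is the first time at which $s$ exceeds $x$, we have $s_l\le s_{l'}$. Hence

$$x+Z_{l,k}\ge x+s_k-s_l\ge x+s_k-s_{l'}>a.$$

So $x\in A$, and (5.4) holds.

Finally, $\tau$ is a symmetric function of $X_1,\dots,X_k$, so these variables remain exchangeable given $\{\tau=j\}$. By (5.3) and (5.4), $\mathbb E[H\mid\tau=j]\ge0$ for every $j$ of positive probability. Thus $\mathbb E[H]\ge0$. $\square$

We now prove (a) by induction on $n$, the case $n=0$ being trivial. One can write $\varphi(y)=\varphi(0)+\int(y-a)_+\,\mu(da)$ with a nonnegative measure $\mu$ on $[0,\infty[$. Lemma 5.1 then gives

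$$\mathbb E[\varphi(M_n)]\le\frac1n\sum_{l=0}^{n-1}\mathbb E[\varphi(M_l+Z_{l,n})].$$

Given $X_{l+1},\dots,X_n$, apply the induction hypothesis to the exchangeable variables $X_1,\dots,X_l$ and to the function $\varphi(\cdot+Z_{l,n})$. This replaces $M_l$ by $\Sigma_l$ on the right-hand side, and (5.1) concludes the proof. $\square$

Theorems 3.4 and 3.5 rest on a deterministic inequality. Choi and Klass [6] show that, on the real line, it suffices that each summand be centered given all the others. This suggests looking for indices that ignore the $k$-th increment, like the indices $\tau_k$ of [12], but which maximize a different score.

**Lemma 5.2.** *Let $s_k(j)$, for $0\le k\le n$ and $1\le j\le m$, be real numbers, and let $x_k(j):=s_k(j)-s_{k-1}(j)$. Set*

$$M:=\max_{k,j}s_k(j),\qquad z:=\max_js_n(j),\qquad V:=\max_j\Big(s_0(j)+\min_{0\le i\le n}\big(s_n(j)-s_i(j)\big)\Big).$$

*For $1\le k\le n$, let $\tau_k$ be the smallest index maximizing*

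$$W_k(j):=\max_{i<k}s_i(j)+\min_{i\ge k}\big(s_n(j)-s_i(j)\big).$$

*Then $\tau_k$ is a function of $s_0$ and $(x_i)_{i\ne k}$, and*

$$M+V\le2z-\sum_{k=1}^nx_k(\tau_k). \tag{5.5}$$

*Proof of Lemma 5.2.* The first assertion is clear from the definition of $W_k$. Omitting the argument $j$, define

$$A_k:=\max_{i\le k}s_i,\qquad B_k:=\max_{i\ge k}s_i,\qquad U_k:=A_k-B_k+s_n,\qquad\gamma_k:=\min(A_k,B_k)-s_k.$$

Then $\gamma_k\ge0$ and $\gamma_0=\gamma_n=0$. Also $W_k=A_{k-1}-B_k+s_n$, so that $U_{k-1}\le W_k\le U_k$. Since $\max(A_k,B_k)=A_n$, we have $s_k=A_n-|U_k-s_n|-\gamma_k$. Hence

$$-x_k=\gamma_k-\gamma_{k-1}+|U_k-s_n|-|U_{k-1}-s_n|. \tag{5.6}$$

We record two facts.

(F1) If $U_{k-1}(j)<W_k(j)$, then $B_{k-1}(j)>B_k(j)$, so $B_{k-1}(j)=s_{k-1}(j)\le A_{k-1}(j)$. Hence $\gamma_{k-1}(j)=0$ and $U_{k-1}(j)\ge s_n(j)$.

(F2) If $W_k(j)<U_k(j)$, then $A_k(j)>A_{k-1}(j)$, so $A_k(j)=s_k(j)\le B_k(j)$. Hence $\gamma_k(j)=0$ and $U_k(j)\le s_n(j)\le z$.

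Let $V_k:=\max_jU_k(j)$, and let $\rho_k$ be the smallest maximizer. Note that $V_0=V\le z\le M=V_n$. Fix $k$, and write $g:=\tau_k$, $p:=\rho_{k-1}$, $q:=\rho_k$ and $w:=W_k(g)$. Then

$$U_{k-1}(g)\le V_{k-1}\le w\le U_k(g)\le V_k. \tag{5.7}$$

Suppose that $U_{k-1}(g)=w$. Then the inequalities $w=U_{k-1}(g)\le U_{k-1}(p)\le W_k(p)\le w$ are equalities. So $g$ and $p$ both maximize $U_{k-1}$ and $W_k$, and minimality forces $g=p$. If instead $U_{k-1}(g)<w$, then $\gamma_{k-1}(g)=0$ by (F1). In both cases $\gamma_{k-1}(g)\le\gamma_{k-1}(p)$.

In the same way, either $W_k(q)=U_k(q)$ and $q=g$, or $\gamma_k(q)=0$ by (F2). In both cases $\gamma_k(q)\le\gamma_k(g)$. Thus

$$\gamma_k(g)-\gamma_{k-1}(g)\ge\gamma_k(\rho_k)-\gamma_{k-1}(\rho_{k-1}). \tag{5.8}$$

Next we claim that

$$|w-s_n(g)|-|U_{k-1}(g)-s_n(g)|\ge|w-z|-|V_{k-1}-z|, \tag{5.9}$$

$$|U_k(g)-s_n(g)|-|w-s_n(g)|\ge|V_k-z|-|w-z|. \tag{5.10}$$

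If $U_{k-1}(g)=w$, both sides of (5.9) vanish by (5.7). Otherwise, by (F1), the left-hand side equals $w-U_{k-1}(g)$. This is at least $w-V_{k-1}$, which bounds the right-hand side.

If $V_k=w$, both sides of (5.10) vanish by (5.7). Otherwise $W_k(q)\le w<U_k(q)$, so $V_k\le z$ by (F2). The right-hand side then equals $w-V_k$. This is at most $w-U_k(g)$, which is a lower bound for the left-hand side.

Adding (5.8), (5.9) and (5.10), and using (5.6) at the index $g$, we get

$$-x_k(\tau_k)\ge\gamma_k(\rho_k)-\gamma_{k-1}(\rho_{k-1})+|V_k-z|-|V_{k-1}-z|.$$

Summing over $k$ yields $-\sum_kx_k(\tau_k)\ge(M-z)-(z-V)$, which is (5.5). $\square$

**Lemma 5.3.** *Let $T$ be a countable set and let $(c_t)_{t\in T}$ be real numbers. Let $\xi_1,\dots,\xi_n$ be independent random elements of $\mathbb R^T$ with integrable centered coordinates. Put $Y_k:=\sup_{t\in T}\big(c_t+\sum_{i\le k}\xi_i(t)\big)_+$. Then $\mathbb E\max_{0\le k\le n}Y_k\le2\,\mathbb E[Y_n]$.*

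*Proof of Lemma 5.3.* By monotone convergence, we may assume that $T$ is finite. Apply Lemma 5.2 to the paths $s_k(t)=c_t+\sum_{i\le k}\xi_i(t)$, together with one identically zero path. Then $M=\max_kY_k$, $z=Y_n$ and $V\ge0$. Since $\tau_k$ is independent of $\xi_k$, we have $\mathbb E[x_k(\tau_k)]=0$. It remains to take expectations in (5.5). $\square$

**Proof of Theorem 3.4.** The function $\varphi$ is the supremum of countably many affine functions $y\mapsto\alpha_r+\beta_ry$ with $\beta_r\ge0$. Index Lemma 5.3 by the pairs $(r,f)$, with $c_{(r,f)}=\alpha_r$ and $\xi_i(r,f)=\beta_rf(X_i)$. Then $Y_k=\varphi(Z_k)$, which gives (a). Part (b) follows from (a) with $\varphi(y)=(y-a)_+$ and from Proposition 2.2 (i).

For (c), we may assume that $\mathscr F=\{f_1,\dots,f_m\}$ is finite and that $n\ge2$. Since $Z_1\ge0$, we have $M_n=\max_{1\le k\le n}Z_k$. Apply Lemma 5.2 to the paths $s_k(j)=\sum_{i\le k}f_j(X_i)$ on the time interval $\{1,\dots,n\}$, so that time 1 plays the role of time 0. The sum in (5.5) is again centered. Therefore

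$$\mathbb E[M_n]+\mathbb E[V]\le2\,\mathbb E[Z_n],\qquad V=\max_j\Big(f_j(X_1)+\min_{1\le l\le n}\sum_{l<i\le n}f_j(X_i)\Big).$$

Let $\tau$ be the smallest $j$ such that $s_n(j)=Z_n$. As $V\ge0$, it is at least the positive part of the term of index $\tau$. Given $\tau$, the sample is exchangeable, so we may move $X_1$ to the last position. This gives

$$\mathbb E[V]\ge\mathbb E\Big(\min_{0\le l<n}\big(s_n(\tau)-s_l(\tau)\big)\Big)_+=\mathbb E\Big[\max_{0\le l\le n}s_l(\tau)-\max_{0\le l\le n-1}s_l(\tau)\Big].$$

By Proposition 2.4, applied given $\tau$, the right-hand side equals $\mathbb E[(s_n(\tau))_+]/n=\mathbb E[Z_n]/n$. This proves (c). $\square$

**Proof of Theorem 3.5.** Since $B$ is separable, $\Phi$ is the supremum of countably many continuous affine functions, and (a) follows from Lemma 5.3. Part (b) is Theorem 3.4 (c) for the class of Remark 3.3. $\square$

**Proof of Corollary 3.8.** We argue by induction on $d$, the case $d=1$ being contained in Theorem 3.5 (a). Write $\mathbf k=(\mathbf k',k_d)$. As $k_d$ varies, the arrays $(S_{(\mathbf k',k_d)})_{\mathbf k'}$ are the partial sums of independent centered vectors in a finite power of $B$. On this space, $y\mapsto\max_{\mathbf k'}\Phi(y_{\mathbf k'})$ is continuous, convex and nonnegative. Theorem 3.5 (a) gives

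$$\mathbb E\max_{\mathbf k}\Phi(S_{\mathbf k})\le2\,\mathbb E\max_{\mathbf k'}\Phi(S_{(\mathbf k',n_d)}),$$

and the induction hypothesis applies to the right-hand side. $\square$

### 5.2 Proofs of Section 4

**Proof of Proposition 4.1.** Since $Q\le\tilde Q$, it suffices to bound the CVaR from above and the quantile from below.

*(i) Upper bound.* Fix $0<\theta<t$ and $\varepsilon>0$, and choose $s>0$ such that $\beta:=1/t+2/s<1/\theta$. By Proposition 2.3, for any $y>0$,

$$Q_{Z_k}(e^{-y})\le k\alpha_k+\beta y,\qquad\alpha_k:=E_k+\ell_{\mathscr F}(t)/t+2\,\ell_{v_k}(s)/s.$$

Integrating against the standard exponential law gives $\mathbb E[e^{\theta Z_k}]\le e^{\theta k\alpha_k}/(1-\theta\beta)$. Since $E_k$ and $v_k$ tend to 0, $\alpha_k$ tends to $\ell_{\mathscr F}(t)/t$. So there is a constant $b\ge1$ such that

$$\mathbb E[e^{\theta Z_k}]\le b\exp\big(k\theta(\ell_{\mathscr F}(t)/t+\varepsilon)\big)\quad\text{for all }k\ge1. \tag{5.11}$$

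Given $\pi$, the variables $Z(C)$ are independent. By (2.1), the number $K_n$ of cycles satisfies $\mathbb E[b^{K_n}]=\prod_{k\le n}(1+(b-1)/k)=e^{o(n)}$. Hence

$$\log\mathbb E[e^{\theta\Sigma_n}]\le n\theta(\ell_{\mathscr F}(t)/t+\varepsilon)+o(n).$$

Proposition 2.2 (ii) now gives

$$\limsup_{n\to\infty}n^{-1}\tilde Q_{\Sigma_n}(e^{-nx})\le\ell_{\mathscr F}(t)/t+\varepsilon+x/\theta.$$

Let $\varepsilon\to0$ and $\theta\to t$, and then minimize over $t$.

*(ii) Lower bound.* Let $K\subset[0,\infty[\,\times[0,1]$ be the convex hull of the points

$$\big(t\ell_f'(t)-\ell_f(t),\ \ell_f'(t)\big),\qquad f\in\mathscr F,\ t\ge0. \tag{5.12}$$

It contains $(0,0)$, and $\ell_{\mathscr F}(t)\le\sup_{(h,m)\in K}(tm-h)$. The function $g(y):=\sup\{m:(h,m)\in K,\ h<y\}$ is finite, concave and nondecreasing on $]0,\infty[$. Let $r\ge0$ be a supergradient of $g$ at $x$. Then $m\le g(x)+r(h-x)$ on $K$. For any $r'>r$, it follows that

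$$r'\big(\ell_{\mathscr F}(1/r')+x\big)\le\sup_{(h,m)\in K}(m-r'h)+r'x\le g(x)+(r'-r)x.$$

Therefore $\ell_{\mathscr F}^{*-1}(x)\le g(x)$.

Now take $(h,m)\in K$ with $h<x$. Write it as a convex combination, with positive weights $\lambda_1,\dots,\lambda_d$, of points $(h_j,m_j)$ of the form (5.12), attached to functions $f_j$. Choose positive integers $n_j$ with sum $n$ such that $n_j/n\to\lambda_j$. With probability at least $n^{-d}$, the cycles of $\pi$ have lengths $n_1,\dots,n_d$. Since $\ell_{f_j}^*(m_j)=h_j$, the lower bound in Cramér's theorem [7, Theorem 2.2.3] gives, for any $\varepsilon>0$,

$$\mathbb P\big(Z_{n_j}>n_j(m_j-\varepsilon)\big)\ge e^{-n_jh_j-o(n)}.$$

By independence, $\mathbb P(\Sigma_n>n(m-2\varepsilon))\ge e^{-nh-o(n)}$, which exceeds $e^{-nx}$ for large $n$. Hence $\liminf_nn^{-1}Q_{\Sigma_n}(e^{-nx})\ge g(x)\ge\ell_{\mathscr F}^{*-1}(x)$. $\square$

**Proof of Corollary 4.2.** The variable $\Sigma_\infty$ is finite, since $\int y\,\nu(dy)=\sum_kE_k$. Let $z\in\,]0,1[$, and let $N$ be independent of everything else, with $\mathbb P(N=n)=(1-z)z^n$ for $n\ge0$. By (2.1), for any $t\ge0$,

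$$\mathbb E[e^{-t\Sigma_N}]=\exp\Big(\sum_{k\ge1}\frac{z^k}{k}\big(\mathbb E[e^{-tZ_k}]-1\big)\Big).$$

So $\Sigma_N$ is distributed as the sum of the points of a Poisson process with intensity at most $\nu$. It is thus stochastically smaller than $\Sigma_\infty$. Theorem 3.1 (a) gives $\mathbb E[\varphi(M_N)]\le\mathbb E[\varphi(\Sigma_\infty)]$. Since $\mathbb E[\varphi(M_n)]$ increases to $\mathbb E[\varphi(M_\infty)]$, letting $z\to1$ proves (a). Part (b) follows from the usual formulas for Poisson sums. $\square$

**Proof of the claims in Example 4.3.** The supremum over the new class at time $k$ is $(Z_k-ck)_+$. Let $\theta>0$ satisfy $\ell_{\mathscr F}(\theta)<c\theta$. The function $\ell_{\mathscr F}$ is 1-Lipschitz, so we can choose $t>\theta$ and $\varepsilon>0$ with $\ell_{\mathscr F}(t)/t+\varepsilon<c$. By (5.11), the quantity

$$\mathbb E[e^{\theta(Z_k-ck)_+}]-1\le e^{-\theta ck}\,\mathbb E[e^{\theta Z_k}]$$

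decays geometrically in $k$. Hence the series in (4.1) converges at $\theta$. Such a $\theta$ exists because $\ell_{\mathscr F}(\theta)\le\theta^2/2$, so the summability assumption of Corollary 4.2 holds for the new class.

If $\ell_{\mathscr F}(t)>ct$, pick $f$ with $\ell_f(t)>ct$. The left-hand side of (4.1) is then at least $k(\ell_f(t)-ct)$ for every $k$, so it is infinite. $\square$
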